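\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\FF{{\cal F}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\hth{\hat\vartheta}
\def\epi{\stackrel{e}{\longrightarrow}}
\def\eqd{\stackrel{d}{=}}
\def\qed{\hfill$\square$}

\begin{document}
\title{On the Limit Laws of the Change-Point Estimator under Arbitrary Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic signal is observed in small white Gaussian noise and is fitted
by a change-point model. It is known that for a sufficiently regular signal
the pseudo maximum likelihood estimator has the rate $\eps^{2/3}$ and the
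Chernoff limit law. Here the signal is any square integrable function. We find
all possible limit laws of the estimator, and a necessary and sufficient
condition for convergence to each of them. The Chernoff limit holds if and only
if the pseudo-true value is differentiable with respect to the baseline of the
model. Hence it holds, possibly with zero scale, for every signal and almost
every baseline. Along subsequences, on the contrary, a single signal can produce
all probability laws, up to translation.
\end{abstract}

\section{Introduction}

Suppose that we observe the process
\begin{equation}
\label{obs}
{\rm d}X_t=S(t)\,{\rm d}t+\eps\,{\rm d}W_t,\qquad X_0=0,\quad 0\le t\le T,
\end{equation}
where $W_t$ is a Wiener process and $\eps\to0$, and that the statistician
describes these data by a signal with a jump,
\begin{equation}
\label{mod}
M(\vartheta,t)=h(t)\1_{\{t<\vartheta\}}+g(t)\1_{\{t\ge\vartheta\}},\qquad
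\vartheta\in\Theta=[\alpha,\beta]\subset(0,T).
\end{equation}
The functions $h,g$ are known, and we write $\delta=h-g$. The pseudo maximum
likelihood estimator (pseudo-MLE) $\hth_\eps$ maximizes the likelihood of the
model \eqref{mod}. Its target is the minimum point $\hth$ of
\[
\Phi(\vartheta)=\int_0^T\left[M(\vartheta,t)-S(t)\right]^2{\rm d}t ,
\]
which is proportional to the Kullback--Leibler distance.

If the model is correct, the rate of convergence is $\eps^2$ \cite{IH81}.
Chernoyarov, Kutoyants and Trifonov \cite[Theorem 1]{CKT} studied the case
where $S,h,g$ are continuously differentiable, $\inf\delta>0$, $\hth$ is an
interior point and $\inf\ddot\Phi>0$. They proved that
\begin{equation}
\label{ckt}
\frac{\hth_\eps-\hth}{\eps^{2/3}}\Longrightarrow
\left(\frac{2\delta(\hth)}{\ddot\Phi(\hth)}\right)^{2/3}\hat v,\qquad
\hat v=\arg\max_{u\in\RR}\left[W(u)-\frac{u^2}{2}\right],
\end{equation}
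and that all moments converge. Here $W(\cdot)$ is a two-sided Wiener process, so
$\hat v$ has, up to scale, the law of Chernoff \cite{Ch64}. They also computed
the rates for signals of power type.

The corresponding results for the split point in regression are due to
B\"uhlmann and Yu \cite{BY02} and Banerjee and McKeague \cite{BM07}, and belong
to the cube root theory of Kim and Pollard \cite{KP90}. Song, Banerjee and
Kosorok \cite{SBK16} let a smooth regression function approach a step.
Misspecified models with a cusp were treated later in \cite{CDK15,CDK22}. All
these works prescribe the local form of the signal and derive a limit from it.
So do the limit theorems of monotone regression, from \cite{Wr81} to the
general local behaviour allowed in \cite{MSK23}. Complete lists of limit laws
with their domains of attraction are known for estimators which minimize a
\emph{convex} random function: see Smirnov \cite{Sm49} for sample quantiles and
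Ferger \cite{Fe25} for convex $U$-processes. There the distribution function of
the estimator is read from the sign of a derivative at one point. Nothing of
this kind is available for $\hth_\eps$.

We assume of the signal only that $S\in L_2(0,T)$, and prove three results.

Theorem \ref{T1} gives a necessary and sufficient condition for $\hth_\eps$ to
have a non-degenerate limit law under some centering and scaling. The limits are
a two-parameter family and the arcsine law. The rate is explicit and the moments
always converge.

Theorem \ref{T2} gives the exact range of validity of \eqref{ckt}. Let
$\hth(\lambda)$ be the target for the model $M+\lambda$. Then
$\eps^{-2/3}(\hth_\eps-\hth)\Longrightarrow k^{2/3}\hat v$ if and only if
$\hth'(0)$ exists and equals $-k$. The function $\hth(\cdot)$ is always
monotone. So for a continuous positive $\delta$ this convergence holds, with some
$k\ge0$, for \emph{every} signal and almost every $\lambda$.

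Theorem \ref{T3} shows that nothing can be said about limits along
subsequences. For one continuous signal the partial limits of
$\eps^{-2/3}(\hth_\eps-\hth)$ include a translate of every probability law.

In this generality the estimator can converge although the normalized likelihood
ratio has no finite-dimensional limits, so the method of \cite{IH81} used in
\cite{CKT} does not apply. We rely instead on an inversion theorem: the law of
the maximum point of a Wiener process with drift determines the drift, and
determines it continuously.

\section{Auxiliary results}

Let $\FF$ be the class of lower semicontinuous functions $f:\RR\to[0,\infty]$
which vanish at some point and for which $W-f$ attains its supremum with
probability 1. The maximum point is a.s.\ unique (cf.\ \cite[Lemma 2.6]{KP90}).
Indeed, for rational $s<t$ the pair
\[
A=\sup_{u\le s}\,[W(u)-W(s)-f(u)],\qquad B=\sup_{u\ge t}\,[W(u)-W(t)-f(u)]
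\]
is independent of $W(t)-W(s)$. If there are maximum points on both sides of
$(s,t)$, then $A,B$ are finite and $W(t)-W(s)=A-B$, which has probability zero.
We denote the maximum point by $\tau(f)$. By Brownian scaling, for $a>0$,
\begin{equation}
\label{scal}
\frac{\tau(f)-b}{a}\eqd\tau\left(a^{-1/2}f(b+a\,\cdot)\right).
\end{equation}

We write $f_n\epi f$ (epi-convergence, or $\Gamma$-convergence) if, for every
$u$, we have $\liminf f_n(u_n)\ge f(u)$ for all sequences $u_n\to u$, and
$f_n(u_n)\to f(u)$ for at least one of them, called a recovery sequence. We use
three standard facts \cite[Chapters 6 and 8]{DM93}. Every sequence has an
epi-convergent subsequence. The limit is lower semicontinuous. If all
epi-convergent subsequences have the same limit, then the whole sequence
converges. For the use of this convergence in the asymptotics of estimators see,
e.g., \cite{Ge94}.

\begin{proposition}
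\label{P1}
Every probability law on $\RR$ is the law of $\tau(f)$ for exactly one
$f\in\FF$. If $f_n,f\in\FF$ and $\tau(f_n)\Longrightarrow\tau(f)$, then
$f_n\epi f$.
\end{proposition}

For a maximum over a finite set this is the inversion of choice probabilities
known in econometrics, see Hotz and Miller \cite{HM93} and Norets and Takahashi
\cite{NT13}. The convex minimization used below for finite sets comes from that
literature, and the first step of Lemma \ref{L2} is the usual monotonicity
argument of optimal transport; see \cite{CGS16} for both points of view.
Pimentel \cite{Pi14} relates the maximum point of a continuous process to
derivatives of the expected maximum.

{\bf Proof.} We need two lemmas.

\begin{lemma}
\label{L1}
Let $f_n\in\FF$ and let the sequence $\tau(f_n)$ be tight. Then there is $R$
such that
\begin{equation}
\label{coer}
f_n(u)\ge\tfrac12\sqrt{|u|}\qquad\text{for all $n$ and $|u|\ge R$}.
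\end{equation}
If in addition $f_n\epi f$, then $f\in\FF$ and
$\tau(f_n)\Longrightarrow\tau(f)$.
\end{lemma}

{\bf Proof.} Choose $N$ with $\Pb(|\tau(f_n)|\le N)\ge3/4$ for all $n$. On this
event $W(u)-f_n(u)\le\max_{[-N,N]}W$ for every $u$. Hence
$f_n(u)<\frac12\sqrt{|u|}$ implies
\[
\frac34\le\Pb\Bigl(W(u)\le\max_{[-N,N]}W+\tfrac12\sqrt{|u|}\Bigr).
\]
The right side does not depend on $n$ and tends to $\Pb(W(1)\le1/2)<0.7$ as
$|u|\to\infty$. This proves \eqref{coer}.

Let $f_n\epi f$. By \eqref{coer} the zeros of the $f_n$ are bounded, and their
limit points are zeros of $f$. The pairs $(W,\tau(f_n))$ are tight in
$C(\RR)\times\RR$, where $C(\RR)$ carries the locally uniform topology. By the
Skorokhod representation, any subsequence contains a further one along which
copies $(W_n,\tau_n)$ of these pairs converge a.s.\ to some $(W_*,\tau_*)$. For
any $u$ with recovery sequence $u_n$,
\begin{align*}
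W_*(u)-f(u)&=\lim\,[W_n(u_n)-f_n(u_n)]\\
&\le\limsup\,[W_n(\tau_n)-f_n(\tau_n)]\le W_*(\tau_*)-f(\tau_*).
\end{align*}
As $W_*$ is a Wiener process, $f\in\FF$ and $\tau_*\eqd\tau(f)$. \qed

\begin{lemma}
\label{L2}
If $f,\tilde f\in\FF$ and $\tau(f)\eqd\tau(\tilde f)$, then $f=\tilde f$.
\end{lemma}

{\bf Proof.} Define $\tau=\tau(f)$ and $\tilde\tau=\tau(\tilde f)$ by the same
$W$. Since their laws agree, both $f$ and $\tilde f$ are a.s.\ finite at both
points. With $\Delta=\tilde f-f$ we have
\[
\Delta(\tau)-\Delta(\tilde\tau)=\bigl[(W-f)(\tau)-(W-f)(\tilde\tau)\bigr]
+\bigl[(W-\tilde f)(\tilde\tau)-(W-\tilde f)(\tau)\bigr].
\]
Both brackets are nonnegative, while
$\Ex\arctan\Delta(\tau)=\Ex\arctan\Delta(\tilde\tau)$. So the brackets vanish
a.s., and $\tau=\tilde\tau$ a.s.\ by uniqueness.

Let $\psi$ range over the countable set of continuous piecewise linear functions
with compact support and rational vertices. By the Cameron--Martin theorem the
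law of $W+\psi-\psi(0)$ is equivalent to that of $W$. Hence there is a
continuous path $w$ such that, for every such $\psi$ (including $\psi=0$),
\begin{equation}
\label{common}
w+\psi-f\quad\text{and}\quad w+\psi-\tilde f\quad\text{have a common maximum point.}
\end{equation}

Suppose that $f\ne\tilde f$, say $f(x)<\tilde f(x)$. Let $z$ be a zero of
$\tilde f$; then $z\ne x$. Choose $c$ and $\eta>0$ with
$f(x)+2\eta<c<\tilde f(x)-2\eta$. Take disjoint closed intervals $I_x,I_z$ with
rational ends, containing $x$ and $z$ in their interiors. We take them so short
that $w$ oscillates by less than $\eta$ on each, and that $\tilde f>c+2\eta$ on
$I_x$.

Let $\psi$ be the sum of two trapezoids with bases $I_x,I_z$ and with plateaux
over $x$ and $z$, and put $\bar w=w+\psi$. Choose the two heights so that
$|\bar w(x)-\bar w(z)-c|<\eta$, and so large that all maximum points in
\eqref{common} lie in $I_x\cup I_z$. This is possible because $w-f$ and
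$w-\tilde f$ are bounded above. Then
\begin{align*}
\bar w-f&\le\bar w(z)+\eta<\bar w(x)-c+2\eta<\bar w(x)-f(x)&&\text{on }I_z,\\
\bar w-\tilde f&<\bar w(x)-c-\eta<\bar w(z)=\bar w(z)-\tilde f(z)&&\text{on }I_x.
\end{align*}
A common maximum point can lie in neither interval, which contradicts
\eqref{common}. \qed

We now prove existence. Let $\mu$ have masses $p_i>0$ at the points
$x_1,\dots,x_n$, and put
\[
Q(c)=\Ex\max_i\,[W(x_i)-c_i]+\sum_ip_ic_i,\qquad c\in\RR^n .
\]
This continuous function does not change when one constant is added to all $c_i$.
On the set $\{\min_ic_i=0\}$ it is at least $\sum p_ic_i$, so it attains its
global minimum at a point $c$ of this set. Put $f(x_i)=c_i$ and $f=\infty$
elsewhere. Ties have probability zero, so by dominated convergence
$0=\partial Q/\partial c_i=p_i-\Pb(\tau(f)=x_i)$.

A general $\mu$ is a weak limit of finitely supported laws. We extract an
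epi-convergent subsequence from their functions and apply Lemma \ref{L1}.
Uniqueness is Lemma \ref{L2}. Finally, if $\tau(f_n)\Longrightarrow\tau(f)$, then
by the two lemmas every epi-convergent subsequence of $f_n$ has the limit $f$.
Proposition \ref{P1} is proved. \qed

The next lemma expresses these convergences through level sets. For $f\in\FF$ and
$s\ge0$ the set $\{f\le s\}$ is nonempty, and it is compact by \eqref{coer}.
Convergence of sets always refers to the Hausdorff metric.

\begin{lemma}
\label{L3}
Let $f_n,f\in\FF$.
\begin{enumerate}[\rm(a)]
\item If $\{f_n\le s\}\to\{f\le s\}$ for every $s>0$, then $f_n\epi f$.
\item If $\tau(f_n)\Longrightarrow\tau(f)$, $s>0$ and $\{f<s\}$ is dense in
$\{f\le s\}$, then $\{f_n\le s\}\to\{f\le s\}$.
\end{enumerate}
\end{lemma}

{\bf Proof.} (a) If $u_n\to u$ and $\liminf f_n(u_n)<s$, then $f(u)\le s$. For
every $s>f(u)$ there are $u_n\to u$ with $f_n(u_n)\le s$, and a diagonal choice
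gives a recovery sequence.

(b) We have \eqref{coer} and $f_n\epi f$. So the sets $\{f_n\le s\}$ are
uniformly bounded and their limit points lie in $\{f\le s\}$. Each point of
$\{f<s\}$ is approached from these sets by its recovery sequence. \qed

The last lemma is the usual dyadic tail estimate.

\begin{lemma}
\label{L4}
Let $f\ge0$ be lower semicontinuous, $f(0)=0$ and $f(u)\ge c|u|^\rho$ for
$|u|\ge R$, where $c>0$, $\rho>1/2$, $R\ge1$. Then $f\in\FF$ and
\[
\Pb(|\tau(f)|\ge x)\le C(c,\rho)\exp\left\{-c^2x^{2\rho-1}/4\right\},\qquad x\ge R.
\]
\end{lemma}

{\bf Proof.} The function $W-f$ is upper semicontinuous and a.s.\ tends to
$-\infty$ at infinity, so $f\in\FF$. If $2^jx\le|\tau(f)|<2^{j+1}x$, then
$\max_{|u|\le2^{j+1}x}W(u)\ge c(2^jx)^\rho$. This event has probability at most
$2\exp\{-c^2(2^jx)^{2\rho-1}/4\}$, and we sum over $j\ge0$. \qed

Below these statements are applied to families indexed by $\eps\to0$, by passing
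to arbitrary sequences.

\section{Main results}

Let $V(\vartheta,X^T)$ be the likelihood ratio of the model \eqref{mod}.
Substituting \eqref{obs} we get, up to a term free of $\vartheta$,
\[
\eps^2\ln V(\vartheta,X^T)=\eps Y(\vartheta)-\tfrac12\Phi(\vartheta),\qquad
Y(\vartheta)=\int_\alpha^\vartheta\delta(t)\,{\rm d}W_t ,
\]
and $\hth_\eps$ is the maximum point of this process on $\Theta$.

{\it Conditions ${\cal A}$.}
\begin{enumerate}
\item {\it $S,h,g\in L_2(0,T)$ and $\inf_{t\in\Theta}\delta(t)>0$.}
\item {\it The function $\Phi$ has a single minimum point $\hth\in\Theta$, and
$\delta$ is continuous at $\hth$.}
\end{enumerate}

We put $\delta_0=\delta(\hth)$. The point $\hth$ may be an end of $\Theta$.

The case of several minimum points needs no normalization. Assume ${\cal A}1$
and let $\Theta_*$ be the set of minimum points of the continuous function
$\Phi$. Then $\Phi(\hth_\eps)\to\min\Phi$ and
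$Y(\hth_\eps)\ge\max_{\Theta_*}Y$. As $Y$ is a time-changed Wiener process, its
maximum point on $\Theta_*$ is a.s.\ unique, and so
\begin{equation}
\label{cons}
\hth_\eps\longrightarrow\arg\max_{\vartheta\in\Theta_*}Y(\vartheta)\qquad\text{a.s.}
\end{equation}
If $\Theta_*$ has more than one point, this limit is non-degenerate, since each
of its atoms has mass at most $1/2$. Under ${\cal A}2$, \eqref{cons} says that
$\hth_\eps\to\hth$.

\subsection{Discontinuous versus arbitrary}

We begin with an example which shows that the smoothness of the signal does not
decide the answer.

{\bf Example 1.} Let $h=-g=1/2$ and $t_0\in(\alpha,\beta)$. Let
$S(t)=-D'(t-t_0)$, where $D(0)=0$ and $D>0$ elsewhere. Then $\hth=t_0$ and
$\Phi(t_0+x)-\Phi(t_0)=2D(x)$.
\begin{enumerate}[(a)]
\item Let $D(x)=x^2/2+|x|^{3/2}\sin^2(|x|^{-1/4})$. Near $t_0$ the signal is
neither monotone nor Lipschitz. The normalized log-likelihood ratio
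$W(u)-\eps^{-4/3}D(\eps^{2/3}u)$ has no limit for any $u\ne0$. Nevertheless
$\eps^{-2/3}(\hth_\eps-t_0)\Longrightarrow\hat v$.
\item Let $D(x)=x^2(2+\sin\ln|x|)$. The signal is strictly monotone, with slope
bounded away from zero and infinity. No normalization of $\hth_\eps$ has a
non-degenerate limit.
\item Let $D(x)=e^{-1/|x|}$. The signal is infinitely differentiable, and
$\ln(1/\eps)\,(\hth_\eps-t_0)$ converges to the arcsine law on $[-1,1]$.
\end{enumerate}
These claims are checked in Remark 1.

The general criterion is stated through the sets
\[
L(y)=\left\{\vartheta-\hth:\ \vartheta\in\Theta,\ \Phi(\vartheta)-\Phi(\hth)\le2y\right\},\qquad y\ge0 .
\]
Introduce the notation
\[
r_+(y)=\max L(y),\qquad r_-(y)=-\min L(y),\qquad r(y)=r_-(y)+r_+(y),
\]
and let $q(y)$ be the length of the longest interval in
$[-r_-(y),r_+(y)]\setminus L(y)$, or zero if there is none. The diameter $r(y)$ is
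nondecreasing, bounded, positive for $y>0$, and tends to zero with $y$. It is
\emph{regularly varying with index $\nu$} if $r(sy)/r(y)\to s^\nu$ as
$y\downarrow0$, for every $s>0$.

For $\nu\in(0,2)$ and $\omega\in[0,1]$ put $f_{\nu,\omega}(0)=0$ and
\[
f_{\nu,\omega}(u)=\Bigl(\frac{u}{\omega}\Bigr)^{1/\nu},\qquad
f_{\nu,\omega}(-u)=\Bigl(\frac{u}{1-\omega}\Bigr)^{1/\nu},\qquad u>0,
\]
where $u/0=\infty$. Let $f_*=0$ on $[0,1]$ and $f_*=\infty$ elsewhere. These
functions are in $\FF$, and for $s>0$
\begin{equation}
\label{lev}
\{f_{\nu,\omega}\le s\}=[-(1-\omega)s^\nu,\ \omega s^\nu],\qquad\{f_*\le s\}=[0,1].
\end{equation}
By L\'evy's theorem $\tau(f_*)$ has the arcsine law on $[0,1]$. By Proposition
\ref{P1}, $\tau(f)$ is degenerate exactly when $f$ is finite at one point only,
so none of these laws is degenerate.

\begin{theorem}
\label{T1}
Assume the conditions ${\cal A}$. There exist $a_\eps>0$ and $b_\eps$ such that
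$(\hth_\eps-\hth-b_\eps)/a_\eps$ has a non-degenerate limit law as $\eps\to0$ if
and only if one of the following holds:
\begin{enumerate}[\rm(I)]
\item $r$ is regularly varying with index $\nu\in(0,2)$, and $r_+(y)/r(y)$ has a
limit $\omega$ as $y\downarrow0$;
\item $r$ is regularly varying with index $\nu=0$, and $q(y)/r(y)\to0$.
\end{enumerate}
In these cases the equation $\varphi=r(\eps\delta_0\sqrt\varphi)$ has a largest
solution $\varphi_\eps>0$. With $y_\eps=\eps\delta_0\sqrt{\varphi_\eps}$ we have,
respectively,
\[
\frac{\hth_\eps-\hth}{\varphi_\eps}\Longrightarrow\tau(f_{\nu,\omega}),\qquad\qquad
\frac{\hth_\eps-\hth+r_-(y_\eps)}{\varphi_\eps}\Longrightarrow\tau(f_*),
\]
and the absolute moments of every order $p>0$ converge.
\end{theorem}

By the convergence of types theorem, any other non-degenerate limit is an affine
image of one of these, and the moments converge for it too.

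{\bf Proof.} {\it Step 1: the norming constants.} Under (I) or (II) we have
$r(y)/y^2\to\infty$. So the set
$\{\varphi>0:\varphi\le r(\eps\delta_0\sqrt\varphi)\}$ is nonempty and bounded.
The map $\varphi\mapsto r(\eps\delta_0\sqrt\varphi)$ is nondecreasing, so this set
contains its supremum $\varphi_\eps$ and also the image of $\varphi_\eps$. Hence
$\varphi_\eps$ is the largest fixed point. Since $\varphi_\eps\le\beta-\alpha$, we
get $y_\eps\to0$ and $\varphi_\eps=r(y_\eps)\to0$.

{\it Step 2: change of time.} Redefine $\delta$ as $\delta_0$ outside $\Theta$ and
put
\[
\Lambda(x)=\delta_0^{-2}\int_{\hth}^{\hth+x}\delta(t)^2{\rm d}t,\qquad
\xi_\eps=\Lambda(\hth_\eps-\hth).
\]
Then $\Lambda$ is a homeomorphism of $\RR$ with a Lipschitz inverse, and
\begin{equation}
\label{lam}
\frac{\Lambda(x)-\Lambda(x')}{x-x'}\longrightarrow1\qquad\text{as }x,x'\to0 .
\end{equation}
Define $D(\Lambda(x))=\frac12[\Phi(\hth+x)-\Phi(\hth)]$ for $\hth+x\in\Theta$, and
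$D=\infty$ elsewhere. The process $Y(\hth+x)-Y(\hth)$ has the law of
$\delta_0W(\Lambda(x))$. So by \eqref{scal}
\begin{equation}
\label{rep}
\frac{\xi_\eps-b}{a}\eqd\tau\left(\frac{D(b+a\,\cdot)}{\eps\delta_0\sqrt a}\right).
\end{equation}

If one of the variables $(\hth_\eps-\hth-b_\eps)/a_\eps$ and
$(\xi_\eps-\Lambda(b_\eps))/a_\eps$ has a non-degenerate limit, then
$a_\eps,b_\eps\to0$ by \eqref{cons}, and by \eqref{lam} the other has the same
limit. Further, $\{D\le y\}=\Lambda(L(y))$. Replacing $L(y)$ by this set
multiplies $r_\pm(y)$ and $q(y)$ by $1+o(1)$, which does not affect (I) and (II).
It is therefore enough to study $\xi_\eps$. In the rest of the proof
$L,r_\pm,r,q$ refer to $D$, and so $\varphi_\eps/r(y_\eps)\to1$.

{\it Step 3: sufficiency.} Put $f_\eps(u)=D(\varphi_\eps u)/y_\eps$. Then
$\xi_\eps/\varphi_\eps\eqd\tau(f_\eps)$ and
\[
\{f_\eps\le s\}=L(sy_\eps)/\varphi_\eps .
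\]
Fix $\nu'\in(\nu,2)$. For small $y$ we have $r(2y)\le2^{\nu'}r(y)$. As $r$ is
monotone and bounded, it follows that $r(sy)\le Cs^{\nu'}r(y)$ for all $s\ge1$
and all small $y$. Taking $s=\max(1,f_\eps(u))$ we get
$|u|\le C'\max(1,f_\eps(u))^{\nu'}$. Thus Lemma \ref{L4} applies with
$\rho=1/\nu'$ and constants free of $\eps$: for small $\eps$ and all $x>0$,
\begin{equation}
\label{tail}
\Pb(|\xi_\eps|\ge x\varphi_\eps)\le C\exp\{-cx^{2/\nu'-1}\}.
\end{equation}

In case (I) the extreme points of $\{f_\eps\le s\}$ tend to $-(1-\omega)s^\nu$
and $\omega s^\nu$. This set also contains the extreme points of
$\{f_\eps\le s'\}$ for all $0<s'<s$, and their limits are dense in the interval
\eqref{lev}. Hence $\{f_\eps\le s\}\to\{f_{\nu,\omega}\le s\}$.

In case (II), monotonicity gives $|r_\pm(sy)-r_\pm(y)|\le|r(sy)-r(y)|=o(r(y))$,
and we also have $q(sy)=o(r(y))$. Hence
$\{f_\eps\le s\}+r_-(y_\eps)/\varphi_\eps\to[0,1]$.

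In both cases \eqref{tail} gives tightness, and Lemmas \ref{L3}(a) and \ref{L1}
give the convergence in law. The moments converge by \eqref{tail}, because
$|\hth_\eps-\hth|\le C|\xi_\eps|$ and $r_-(y_\eps)/\varphi_\eps$ is bounded.

{\it Step 4: necessity.} Suppose that $(\xi_\eps-b_\eps)/a_\eps$ has a
non-degenerate limit. By Proposition \ref{P1} it is the law of $\tau(f)$ for some
$f\in\FF$ which is finite at two points at least.

\begin{lemma}
\label{L5}
The function $\eps\mapsto a_\eps$ may be taken continuous for small $\eps$.
\end{lemma}

{\bf Proof.} Let primes denote independent copies, and put
\[
H(\eps,a)=\Ex e^{-|\xi_\eps-\xi'_\eps|/a},\qquad H_0(t)=\Ex e^{-|\tau(f)-\tau'(f)|/t}.
\]
At each fixed $\eps>0$ the maximum point on the compact set $\Theta$ is a.s.\
unique, so $\xi_\eps$ is a.s.\ continuous there. Hence $H$ is continuous. The
laws involved are non-degenerate, so $H(\eps,\cdot)$ and $H_0$ are strictly
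increasing. Moreover $H(\eps,ta_\eps)\to H_0(t)$ for every $t>0$. Thus for small
$\eps$ the equation $H(\eps,a)=H_0(1)$ has a unique root $a_\eps^*$. This root is
continuous in $\eps$, and $a_\eps^*/a_\eps\to1$. \qed

From now on $a_\eps$ is continuous, and we redefine
\[
y_\eps=\eps\delta_0\sqrt{a_\eps},\qquad f_\eps(u)=D(b_\eps+a_\eps u)/y_\eps .
\]
By \eqref{rep} and Proposition \ref{P1}, $f_\eps\epi f$. Put $K=\{f=0\}$ and
$E=\{f<\infty\}$. The point $-b_\eps/a_\eps$ is a zero of $f_\eps$. So it stays
bounded by \eqref{coer}, and its limit points lie in $K$.

\begin{lemma}
\label{L6}
After a fixed affine change of the normalization, either $f=f_*$, or
$f=f_{\nu,\omega}$ for some $\nu\in(0,2)$, $\omega\in[0,1]$ and one may take
$b_\eps=0$.
\end{lemma}

{\bf Proof.} Fix $t>0$. Since $a_\eps$ is continuous and tends to zero, there are
sequences $\eps_n,\eps_n'\to0$ with $a_{\eps_n'}=ta_{\eps_n}$. Then
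\[
f_{\eps_n}(B_n+tu)=m_nf_{\eps_n'}(u),\qquad
B_n=\frac{b_{\eps_n'}-b_{\eps_n}}{a_{\eps_n}},\quad m_n=\frac{y_{\eps_n'}}{y_{\eps_n}} .
\]
Along a subsequence $B_n\to B\in\RR$ and $m_n\to m\in[0,\infty]$. The left side
epi-converges to $f(B+t\,\cdot)$, and $f_{\eps'_n}\epi f$. There are three
possibilities.
\begin{enumerate}[(a)]
\item If $0<m<\infty$, then $f(B+tu)=mf(u)$ for all $u$.
\item If $m=0$, a recovery sequence for $f_{\eps'_n}$ at $u\in E$ shows that
$f(B+tu)=0$. So $B+tE\subset K$.
\item If $m=\infty$, the same argument with the two sides exchanged gives
$E\subset B+tK$.
\end{enumerate}

Suppose first that $K$ is one point. After a translation $K=\{0\}$. Then
$b_\eps/a_\eps\to0$, so we may take $b_\eps=0$ and $B=0$. As $E$ has more than
one point, (b) and (c) are impossible. Hence $f(tu)=m(t)f(u)$ for all $t>0$ and
all $u$. Taking $u\in E\setminus\{0\}$ we see that $m(t)$ is measurable and
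multiplicative, so $m(t)=t^\rho$ for some real $\rho$. Thus
$f(\pm u)=c_\pm u^\rho$ for $u>0$, where $c_\pm\in(0,\infty]$ and at least one of
them is finite. Since $W-f$ is bounded above, the law of the iterated logarithm
gives $\rho>1/2$. By \eqref{scal}, a change of scale by $a$ multiplies $f$ by
$a^{\rho-1/2}$. We choose $a$ so that $\{f\le1\}$ has length 1, and obtain
$f_{\nu,\omega}$ with $\nu=1/\rho$.

Suppose now that the compact set $K$ has more than one point. Normalize it so
that $\min K=0$ and $\max K=1$, and let $t<1$. Both (a) and (c) imply
$K\subset B+tK$, which is impossible. So the map $u\mapsto B+tu$ sends $E$ into
$K$. Applying this to $0$ and $1$ gives $0\le B\le1-t$. Letting $t\uparrow1$ we
obtain $E=K$.

It remains to exclude a gap $(x,x')$ of $K$ with $x,x'\in K$. Take $1-t<x'-x$. The
map moves each point of $[0,1]$ by at most $1-t$, so the image of $x$ is at most
$x$ and the image of $x'$ is at least $x'$. This is impossible for a contraction.
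Hence $E=K=[0,1]$ and $f=f_*$. \qed

By Lemma \ref{L3}(b), for each $s>0$ the sets $(L(sy_\eps)-b_\eps)/a_\eps$ converge
to the corresponding interval in \eqref{lev}. If $f=f_{\nu,\omega}$, this gives
$r(sy_\eps)/a_\eps\to s^\nu$ and $r_+(y_\eps)/a_\eps\to\omega$. If $f=f_*$, it
gives $r(sy_\eps)/a_\eps\to1$ and $q(y_\eps)/a_\eps\to0$. The function $y_\eps$ is
positive, continuous and tends to zero, so it runs through all small values of
$y$. Therefore (I) or (II) holds, and Theorem \ref{T1} is proved. \qed

{\bf Remark 1.} In Example 1(a) we have $D(x)\ge x^2/2$, with equality at the
points $\pm(\pi j)^{-4}$. Their consecutive ratios tend to 1, so
$r_\pm(y)\sim\sqrt{2y}$, just as for $D(x)=x^2/2$. In (b), for small $y$, the
ratio $r(y)/\sqrt y$ is a non-constant periodic function of $\ln y$, so $r$ is not
regularly varying. In (c), $q=0$ and $r_\pm(y)=1/\ln(1/y)$ for small $y$, whence
$\varphi_\eps\sim2/\ln(1/\eps)$.

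{\bf Remark 2.} If $r(y)\sim cy^\nu$ with $0<\nu<2$, then
\[
\varphi_\eps\sim c^{\frac{2}{2-\nu}}\,(\eps\delta_0)^{\frac{2\nu}{2-\nu}} .
\]
The limit \eqref{ckt} is the case $\nu=\omega=1/2$. The power signals of
\cite[Remark 1]{CKT} have $\nu<2/3$ and $\omega=1/2$, and the rate $\eps^2$ of the
jump problems corresponds to $\nu=1$. Every pair $(\nu,\omega)$ occurs. It
suffices to take $D=f_{\nu,\omega}$ on $\Theta-t_0$ in Example 1, with $t_0$ at the
appropriate end of $\Theta$ when $\omega\in\{0,1\}$. The signal is then in $L_2$
because $\nu<2$.

\subsection{Chernoff limit without smoothness}

Replace $h,g$ by $h+\lambda,g+\lambda$, where the baseline $\lambda$ is a real
number. The function $\delta$ does not change, and the distance becomes
\begin{equation}
\label{phil}
\Phi_\lambda(\vartheta)=\Phi(\vartheta)+2\lambda\int_\alpha^\vartheta\delta(t)\,{\rm d}t+{\rm const}.
\end{equation}
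Let $\hth(\lambda)$ be the smallest minimum point of $\Phi_\lambda$ and let
$\hth_\eps(\lambda)$ be the corresponding pseudo-MLE. If $\lambda<\lambda'$ and
$\vartheta,\vartheta'$ minimize $\Phi_\lambda,\Phi_{\lambda'}$, then adding the two
optimality inequalities gives
$(\lambda'-\lambda)\int_\vartheta^{\vartheta'}\delta\,{\rm d}t\le0$. Under
${\cal A}1$ this means that
\begin{equation}
\label{mono}
\vartheta'\le\vartheta .
\end{equation}
In particular $\hth(\cdot)$ is nonincreasing, whatever the signal is.

\begin{theorem}
\label{T2}
Assume ${\cal A}1$, let $\delta$ be continuous at $\hth=\hth(0)$, and let
$0\le k<\infty$. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\eps^{-2/3}(\hth_\eps-\hth)\Longrightarrow k^{2/3}\hat v$.
\item The convergence {\rm(i)} holds together with that of the absolute moments of
every order $p>0$.
\item The minimum point of $\Phi$ is unique, and
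$r_\pm(y)/\sqrt y\to\sqrt{2k/\delta_0}$ as $y\downarrow0$.
\item The derivative $\hth'(0)$ exists and equals $-k$.
\end{enumerate}
Consequently, if $\delta$ is continuous on $\Theta$, then for every $S\in L_2(0,T)$
and Lebesgue almost every $\lambda$,
\begin{equation}
\label{ae}
\frac{\hth_\eps(\lambda)-\hth(\lambda)}{\eps^{2/3}}\Longrightarrow
|\hth'(\lambda)|^{2/3}\,\hat v ,
\end{equation}
with convergence of all moments.
\end{theorem}

Under the assumptions of \cite{CKT}, Taylor's formula gives (iii) with
$k=2\delta_0/\ddot\Phi(\hth)$, and we recover \eqref{ckt}.

{\bf Proof.} Each statement implies that the minimum point is unique. For (i) this
follows from \eqref{cons}. For (iv) it follows from \eqref{mono}, since for
$\lambda<0$ the value $\hth(\lambda)$ is at least the largest minimum point of
$\Phi$. So we may assume ${\cal A}$ and use the change of time of Step 2, which
does not affect (i) and (iii).

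Put $a=\eps^{2/3}$ and $f_\eps(u)=D(au)/(\delta_0a^2)$. Put $f(0)=0$ and
$f(u)=u^2/(2k)$ for $u\ne0$, which is $\infty$ if $k=0$. By \eqref{rep} and
\eqref{scal}, $\xi_\eps/a\eqd\tau(f_\eps)$ and $k^{2/3}\hat v\eqd\tau(f)$. Also
\[
\{f_\eps\le s\}=a^{-1}\{D\le s\delta_0a^2\},\qquad\{f\le s\}=[-\sqrt{2ks},\sqrt{2ks}\,].
\]
Thus (i) implies (iii) by Lemma \ref{L3}(b). If (iii) holds, the level sets
converge as in case (I) of Step 3. Moreover $r(y)\le C\sqrt y$ for all $y$, so
$f_\eps(u)\ge cu^2$. Now Lemmas \ref{L4}, \ref{L3}(a) and \ref{L1} give (ii), which
contains (i).

The equivalence of (iii) and (iv) is a form of the second order duality between a
function and its Legendre transform (cf.\ \cite[Chapter 13]{RW98}). We prove it
directly. Introduce
\[
z=\delta_0^{-1}\int_{\hth}^\vartheta\delta(t)\,{\rm d}t,\quad
G(z)=\tfrac12[\Phi(\vartheta)-\Phi(\hth)],\quad\ell=-\delta_0\lambda,\quad\kappa=k/\delta_0 .
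\]
Since $z\sim\vartheta-\hth$, we may compute $r_\pm$ from $G$. By \eqref{phil}, the
point $z(\ell)$ corresponding to $\hth(\lambda)$ attains
$G^*(\ell)=\max_z[\ell z-G(z)]$. The two sides of zero are treated alike, so we
have to show that
\begin{equation}
\label{dual}
\lim_{y\downarrow0}\frac{r_+(y)}{\sqrt y}=\sqrt{2\kappa}
\qquad\Longleftrightarrow\qquad
\lim_{\ell\downarrow0}\frac{z(\ell)}{\ell}=\kappa .
\end{equation}
For $\ell>0$ and $y\ge0$ we have
\begin{equation}
\label{young}
\ell r_+(y)-y\le G^*(\ell).
\end{equation}
For $y=G(z(\ell))$ equality holds and $r_+(y)=z(\ell)$.

Assume the left side of \eqref{dual}. Write $G(z(\ell))=s^2\ell^2$ with $s\ge0$.
This quantity tends to zero, because it is at most $\ell z(\ell)$. Hence
$z(\ell)/\ell=s(\sqrt{2\kappa}+o(1))$. Inequality \eqref{young} with
$y=\kappa\ell^2/2$ gives
\[
\kappa/2+o(1)\le s\bigl(\sqrt{2\kappa}+o(1)\bigr)-s^2,
\]
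that is, $(s-\sqrt{\kappa/2})^2\le(1+s)\,o(1)$. So $s\to\sqrt{\kappa/2}$ and
$z(\ell)/\ell\to\kappa$.

Assume the right side of \eqref{dual}. The function $G^*$ is convex, $G^*(0)=0$,
and $z(\ell)$ is a subgradient at $\ell$. Hence
$G^*(\ell)=\int_0^\ell z(v)\,{\rm d}v=(\kappa/2+o(1))\ell^2$. Take $\ell=t\sqrt y$
in \eqref{young}. This gives
\[
\limsup_{y\downarrow0}\frac{r_+(y)}{\sqrt y}\le\inf_{t>0}\Bigl(\frac1t+\frac{\kappa t}2\Bigr)=\sqrt{2\kappa},
\]
which is enough if $\kappa=0$. If $\kappa>0$, take $t<\sqrt{2/\kappa}$. Then for
small $y$,
\[
G(z(\ell))=\ell z(\ell)-G^*(\ell)=(\kappa t^2/2+o(1))\,y\le y .
\]
So $r_+(y)\ge z(\ell)=(\kappa t+o(1))\sqrt y$. Letting $t\uparrow\sqrt{2/\kappa}$
completes the proof of \eqref{dual}.

Finally, the monotone function $\hth(\cdot)$ has a finite derivative almost
everywhere by Lebesgue's theorem. Applying the implication
(iv)$\Rightarrow$(ii) to the model $M+\lambda$ we obtain \eqref{ae}. \qed

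{\bf Remark 3.} If $\hth'(\lambda)=0$, then \eqref{ae} says only that the error is
$o(\eps^{2/3})$, as it must be for a correct model. This does not happen
typically when $\sigma=S-(h+g)/2$ is absolutely continuous. Indeed,
$\dot\Phi_\lambda=2\delta\,(\lambda-\sigma)$, so $\sigma(\hth(\lambda))=\lambda$
whenever $\hth(\lambda)$ is interior. The function $\sigma$ maps the null set where
it is not differentiable to a null set. By the chain rule,
$\hth'(\lambda)=1/\sigma'(\hth(\lambda))\ne0$ for almost every $\lambda$ with
$\hth(\lambda)\in(\alpha,\beta)$.

The scale can be positive even at discontinuities of the signal. In Example 1 take
$D(x)=x^2/2+{\rm dist}(x,{\cal C})$, where ${\cal C}\subset\Theta-t_0$ is a Cantor
set of positive measure containing 0. The signal is discontinuous at every point of
$t_0+{\cal C}$. But $\hth(\lambda)=t_0-\lambda$ for $-\lambda\in{\cal C}$, so for
almost every such $\lambda$ the limit in \eqref{ae} is $\hat v$.

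\subsection{Discontinuous versus oscillating}

In Lemma \ref{L6} it was essential that $\eps$ tends to zero through all values.
Along sequences we obtain an analogue of Doeblin's universal laws for sums of
independent variables \cite[Section XVII.9]{Fe71}.

\begin{theorem}
\label{T3}
Let $h=-g=1/2$ and $t_0\in(\alpha,\beta)$. There is a continuous signal satisfying
${\cal A}$ with $\hth=t_0$ such that every probability law on $\RR$ has a translate
which is the limit law of $\eps^{-2/3}(\hth_\eps-t_0)$ along some sequence
$\eps\to0$. If other norming constants are allowed in place of $\eps^{2/3}$, the
signal can be taken infinitely differentiable.
\end{theorem}

{\bf Proof.} Let $\FF_0$ be the countable class of functions which vanish at 0, take
positive rational values at finitely many other rational points, and are infinite
elsewhere.

Every law $\mu$ has a translate in the weak closure of the laws of $\tau(f)$,
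$f\in\FF_0$. To see this, approximate $\mu$ by laws with finite rational supports,
and translate each of them so that its function from Proposition \ref{P1} vanishes
at 0. The translations are bounded by \eqref{coer}, so they converge along a
subsequence. A small change of the finitely many finite values puts each function
in $\FF_0$, and by Lemma \ref{L1} it changes the law little. The set of partial
limit laws is weakly closed. It is therefore enough to obtain $\tau(f)$ for every
$f\in\FF_0$.

List $\FF_0$ as $f_1,f_2,\dots$ with each element repeated infinitely often, and put
$E_n=\{0<f_n<\infty\}$. Choose $\eta_n\downarrow0$, $\eta_n\le1$, so that for each
$n$ the intervals $[e-\eta_n,e+\eta_n]$, $e\in E_n\cup\{0\}$, are disjoint. Fix
$\chi\in C^\infty$ with support in $[-1,1]$, $0\le\chi\le1$ and $\chi(0)=1$. For the
first and the second assertion take, respectively,
\[
D_0(x)=|x|^{3/2},\quad N(a)=a^2;\qquad\qquad D_0(x)=e^{-1/|x|},\quad N(a)=e^{-1/a^2}.
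\]
Let $J=\Theta-t_0$. In both cases, for every $\eta>0$,
\begin{equation}
\label{big}
\inf_{|u|\ge\eta,\ au\in J}\ \frac{D_0(au)}{N(a)(1+|u|)}\longrightarrow\infty\qquad\text{as }a\downarrow0 .
\end{equation}
Define recursively
\[
D_n(x)=D_{n-1}(x)+\sum_{e\in E_n}\chi\Bigl(\frac{x-a_ne}{a_n\eta_n}\Bigr)
\bigl[N(a_n)f_n(e)-D_0(x)\bigr].
\]
Here $a_0=\eta_0=1$, and $a_n\in(0,a_{n-1}/2)$ is so small that the following hold.
\begin{enumerate}
\item The support of $D_n-D_{n-1}$ lies in $J\cap\{|x|<a_{n-1}\eta_{n-1}\}$.
\item The $C^1$ norm (in the second case the $C^n$ norm) of $D_n-D_{n-1}$ is at most
$2^{-n}$.
\item $D_{n-1}(a_nu)\ge nN(a_n)(1+|u|)$ whenever $|u|\ge\eta_n$ and $a_nu\in J$.
\end{enumerate}
By 1, $D_{n-1}=D_0$ on the new support, so $D_n$ is there a convex combination of
$D_0$ and a positive constant. Hence $D_n\ge c_nD_0$ on $J$ for some $c_n>0$.
Requirement 2 can be met because the norm is $O(\sqrt{a_n})$ in the first case and
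decays faster than any power of $a_n$ in the second. Requirement 3 can be met by
\eqref{big}, since $c_{n-1}$ is fixed before $a_n$ is chosen.

The limit $D=\lim D_n$ is of class $C^1$, respectively $C^\infty$. It equals $D_n$
for $|x|\ge a_n\eta_n$, and vanishes only at 0. Put $S(t)=-D'(t-t_0)$ and
$\eps_n=N(a_n)/\sqrt{a_n}\to0$. In the first case $a_n=\eps_n^{2/3}$. By
\eqref{rep},
\[
\frac{\hth_{\eps_n}-t_0}{a_n}\eqd\tau(F_n),
\]
where $F_n(u)=D(a_nu)/N(a_n)$ for $a_nu\in J$ and $F_n=\infty$ elsewhere. For
$e\in E_n\cup\{0\}$ we have $F_n(e)=f_n(e)$, and $F_n\ge\min(f_n(e),n)$ on
$[e-\eta_n,e+\eta_n]$. Outside these intervals $F_n(u)\ge n(1+|u|)$.

Fix $f\in\FF_0$ and let $n\to\infty$ through the indices with $f_n=f$. These bounds
show that $F_n\epi f$ and, by Lemma \ref{L4}, that $\tau(F_n)$ is tight. Lemma
\ref{L1} gives $\tau(F_n)\Longrightarrow\tau(f)$. \qed

\subsection{Discussion}

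We have kept the signal fixed. If $\delta$ is constant, \eqref{rep} is an exact
representation of the normalized estimator, and it remains valid for signals
depending on $\eps$, as in the setting of \cite{SBK16}. Proposition \ref{P1} and
Lemma \ref{L1} then show that a tight normalized estimator converges in law if and
only if the rescaled distances epi-converge. The short list in Theorem \ref{T1}
arises because, for a fixed signal, all these functions are rescalings of one
function.

Two questions are left open. The first concerns the cusp models of
\cite{CDK15,CDK22}. There the noise is locally a fractional Brownian motion, and it
would be necessary to find which distances $\Phi$ can come from a square integrable
signal. The second concerns the joint estimation of $\vartheta$ and of the two
levels, as in \cite{BM07}. Our proofs use known $h$ and $g$, and do not cover that
problem.

\end{document}
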